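\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\cqfd}{\hfill $\square$\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{On the Strong Consistency of Incomplete \mbox{U-statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incomplete \mbox{U-statistic} that averages $N_n$ randomly chosen terms is known to be consistent in $L_1$ whenever its kernel is integrable and $N_n\to\infty$. We ask when it is consistent almost surely. For terms drawn afresh at each sample size, and under growth conditions on $N_n$, we give a necessary and sufficient condition on the kernel, valid for any order $\ell$. When it fails, the statistic is almost surely unbounded. For $N_n\asymp n^a$ with $0<a<\ell$, the best possible moment assumption is of order $\min(1+1/a,\ell/a)$. For Efron's bootstrap mean, the exact condition is the integrability of $|X|\log|X|/\log\log|X|$. Coordinating the draws across sample sizes restores the strong law for every integrable kernel.
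\end{abstract}

\section{Introduction}
\label{secIntro}

\mbox{U-statistics}, which go back to~\cite{Hoeff1948}, inherit most limit theorems of sample means. Let $X_1,X_2,\ldots$ be independent and identically distributed in a measurable space $\X$. Fix an integer $\ell\geq1$ and a symmetric measurable kernel $h:\X^\ell\to\mathbb{R}$. We assume throughout that
\begin{equation}
\label{first}
\E[|h(X_1,\ldots,X_\ell)|]<\infty,
\end{equation}
and we put $\theta:=\E[h(X_1,\ldots,X_\ell)]$. Denote by $\I_n$ the collection of the $M_n:={n\choose\ell}$ subsets of $\{1,\ldots,n\}$ with $\ell$ elements, and write $X_I:=(X_i)_{i\in I}$. Hoeffding's strong law~\cite{Hoeff1961} states that, under~(\ref{first}),
$$
U_n(h):=\frac{1}{M_n}\sum_{I\in\I_n}h(X_I)\to\theta\quad\textrm{almost surely.}
$$

When $M_n$ kernel evaluations are too costly, one chooses an integer budget $N=N_n\geq1$ and uses the \emph{incomplete \mbox{U-statistic}} (see~\cite{Blom1976,Jan1984})
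$$
U_{n,N}=U_{n,N}(h):=\frac{1}{N_n}\sum_{I\in\I_n}\alpha_n(I)h(X_I).
$$
The \emph{designs} $\alpha_n$ are independent of the data, and $\alpha_n(I)$ counts how many times $I$ is selected. There are three classical schemes: $N_n$ uniform draws from $\I_n$ \emph{without replacement}, $N_n$ uniform draws \emph{with replacement}, and \emph{Bernoulli sampling}, which retains each $I$ independently with probability $p_n:=N_n/M_n$.

For these three schemes, D\"urre and Paindaveine~\cite{DP} proved that~(\ref{first}) alone gives $\E[|U_{n,N}-\theta|]\to0$, however slowly $N_n$ diverges. It is then natural to ask whether Hoeffding's strong law survives too and, if not, \emph{for exactly which kernels} $U_{n,N}\to\theta$ almost surely. The answer depends on the joint distribution of the designs. Except in Section~\ref{secCoord}, we take them mutually independent, as they are when the statistic is recomputed each time an observation arrives.

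Sufficient conditions for a strong law for incomplete \mbox{U-statistics} were obtained in~\cite{Nasari2012} through weighted \mbox{U-statistics}. More recent work provides moment and concentration inequalities at a fixed sample size; see, e.g., \cite{Giraudo2024,Ke2026,Maurer2022}. Necessary and sufficient conditions for strong laws are available for \emph{complete} \mbox{U-statistics} with nonnegative or symmetrized kernels~\cite{LZ2000,Zhang1999}. The most studied case of our question is $\ell=1$ with replacement, where $U_{n,N}$ is a bootstrap mean; see~\cite{Athreya1983} and the survey~\cite{CR2003}. There, the strong law holds if $h$ has a moment of order $p\geq1$ and $n^{1/p}\log n=o(N_n)$ \cite{AMC1996}, or if $p>1$ and $N_n=n$ (see, e.g., \cite{CZS2019}). Necessary conditions relating moments to the resample size were given in~\cite{CW2000}. We are not aware of a characterization for $\ell\geq2$, nor of the exact condition for $\ell=1$ and $N_n=n$.

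We consider budgets of polynomial growth: for some positive constants $C_0,a_0,a_1$,
\begin{equation}
\label{growth}
C_0^{-1}(m/n)^{a_0}\leq N_m/N_n\leq C_0(m/n)^{a_1}\quad\textrm{for all }m\geq n\geq\ell.
\end{equation}
This standing assumption covers $N_n\asymp n^a(\log n)^b$ with $a>0$, where $\asymp$ means that the ratio is eventually bounded away from zero and infinity. Our main result characterizes the strongly consistent kernels. It applies to all such budgets for sampling with replacement. For the other two schemes, it applies as soon as the budget saves a power of $n$ over the complete statistic. Its consequences contrast sharply with the $L_1$ theory. No budget of order $o(n^\ell)$ yields a strong law for all integrable kernels. For $\ell\geq2$ and $N_n=n$, the second-order moment assumption that~\cite{DP} removes from the $L_1$ theory is exactly the best possible one for the strong law.

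Section~\ref{secMain} states and proves the characterization. Section~\ref{secMoments} derives the optimal moment assumptions, including for nearly complete designs. Section~\ref{secCoord} shows that first-order moments suffice once the designs are coordinated. Section~\ref{secGini} treats Gini's mean difference, and finds that the strong law fails in one of the settings simulated in~\cite{DP}.

\section{A necessary and sufficient condition for strong consistency}
\label{secMain}

We first fix some notation. All functions on $\X^r$ and all subsets of $\X^r$ below are measurable and symmetric. For $f$ defined on $\X^\ell$, expressions such as $\E[f]$ and $P[f>t]$ refer to $f(X_1,\ldots,X_\ell)$. We write $H:=|h|$, and $P^*$ and $\E^*$ are conditional on the data. The letter $C$ denotes constants that do not depend on $n$. Let $\D$ be the set of powers of two that are at least $4\ell$. The criterion involves the nondecreasing functions
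$$
G_n(t):=(t\wedge N_n)\,n^{(t\wedge N_n)/N_n},\qquad t\geq0.
$$
A \emph{family} is a list $B=(B_1,\ldots,B_\ell)$ of sets $B_r\subset\X^r$. We let $\Gamma(B)$ be the set of points of $\X^\ell$ having no subtuple in any of the $B_r$'s, and we put
$$
c_n(B):=\sum_{r=1}^\ell n^rP[(X_1,\ldots,X_r)\in B_r].
$$
Thus $c_n(B)$ bounds the probability that $X_I\notin\Gamma(B)$ for some $I\in\I_n$.

\begin{theorem}
\label{TheorMain}
Assume~(\ref{first})--(\ref{growth}), and let the designs be mutually independent. For sampling without replacement and Bernoulli sampling, assume also that $N_n=O(n^{\ell-\eta})$ for some $\eta>0$. Then the following are equivalent.
\begin{itemize}
\item[(i)] $U_{n,N}\to\theta$ almost surely.
\item[(ii)] $\sup_n|U_{n,N}|<\infty$ with positive probability.
\item[(iii)] Almost surely,
$$
\sum_{n\geq\ell}N_nU_n(\ind[H>N_n])<\infty
\quad\textrm{and}\quad
\sup_{n\geq\ell}U_n(G_n(H))<\infty.
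$$
\item[(iv)] There exist a constant $C$ and families $B^n$, $n\in\D$, such that, with $\Gamma_n:=\Gamma(B^n)$,
$$
\sum_{n\in\D}\Big\{c_n(B^n)+nN_n\E\big[\ind[H>N_n]\ind_{\Gamma_n}\big]\Big\}<\infty
$$
and, for all $n\in\D$ and $r=0,1,\ldots,\ell$,
$$
\E[G_n(H)\ind_{\Gamma_n}\,|\,X_1,\ldots,X_r]\leq Cn^r\quad\textrm{almost surely.}
$$
\end{itemize}
\end{theorem}

Condition~(iii) no longer involves the designs, and~(iv) is a deterministic condition on the kernel and the distribution of $X_1$. The series in~(iii) is the conditional expected number of sampled terms that exceed the current budget. The supremum controls a different source of failure, namely that one of the many designs collects unusually many moderately large terms. Section~\ref{secGini} shows that this second failure can occur without the first.

Two elementary consequences of~(\ref{growth}) will be used repeatedly. First, there is $\gamma\in(0,1/2)$ such that
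\begin{equation}
\label{gamma}
\frac{N_m}{N_n},\ \frac{M_m}{M_n},\ \frac{p_m}{p_n}\in\Big[2\gamma,\frac1{2\gamma}\Big]
\quad\textrm{for }n\in\D\textrm{ and }\frac n2\leq m\leq2n.
\end{equation}
Second, $N_n$ and $d_n:=N_n/\log n$ grow geometrically along $\D$, so that, for all $t>0$,
\begin{equation}
\label{geom}
\sum_{n\in\D:\,d_n<t}d_n\leq Ct,\qquad
\sum_{n\in\D:\,N_n<t}N_n\leq Ct,\qquad
\sum_{n\in\D:\,N_n\geq t}\frac1{N_n}\leq\frac Ct.
\end{equation}

We also need a common representation of the three schemes. Let $A_I$, $I\in\I_n$, be independent counting processes. For sampling with replacement, they are Poisson processes with unit rate. Otherwise, $A_I(t)=\ind[\xi_I\leq t]$ with $\xi_I$ uniform over $[0,1]$. The design can then be realized as
\begin{equation}
\label{repr}
\alpha_n(I)=A_I(s_n),
\end{equation}
where $s_n=p_n$ for Bernoulli sampling, and $s_n$ is the first time at which $\sum_{I\in\I_n}A_I$ reaches $N_n$ for the other schemes. Chernoff's bounds for binomial and Poisson variables give
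\begin{equation}
\label{sandwich}
P[s_n<p_n/2]\leq e^{-N_n/6}\quad\textrm{and}\quad P[s_n>2p_n]\leq e^{-N_n/4}.
\end{equation}
Finally, in each scheme the $\alpha_n(I)$'s are negatively associated~\cite{JP1983}: nondecreasing functions of two disjoint groups of them have a nonpositive covariance.

The proof of Theorem~\ref{TheorMain} rests on three lemmas. The first one disposes of the small values of the kernel.

\begin{lemma}
\label{LemSmall}
For each of the three schemes and all real numbers $z_I$,
\begin{equation}
\label{laplace}
\E\Big[\exp\Big(\sum_{I\in\I_n}\alpha_n(I)z_I\Big)\Big]\leq\exp\Big(p_n\sum_{I\in\I_n}(e^{z_I}-1)\Big).
\end{equation}
Moreover, whatever the joint distribution of the designs, $U_{n,N}\to\theta$ almost surely provided that
$
R_n:=U_{n,N}(H\ind[H>N_n^{1/5}])\to0
$
almost surely.
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemSmall}.}
For Bernoulli sampling and sampling with replacement, (\ref{laplace}) follows from independence and $1+x\leq e^x$. By Theorem~4 of~\cite{Hoeff1963}, the expectation of a continuous convex function of the sample sum is not larger without replacement than with replacement. This covers the third scheme.

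Hoeffding's strong law, applied at fixed truncation levels, shows that
\begin{equation}
\label{tail}
U_n(f\ind[H>t_n])\to0\quad\textrm{almost surely}
\end{equation}
for any integrable $f\geq0$ and any $t_n\to\infty$. In particular, $h_n:=h\ind[H\leq N_n^{1/5}]$ satisfies $U_n(h_n)\to\theta$ almost surely. Apply~(\ref{laplace}) with $z_I=\pm h_n(X_I)/\sqrt{N_n}$. Since $e^z-1\leq z+z^2$ for $|z|\leq1$, Markov's inequality gives
$$
P^*[|U_{n,N}(h_n)-U_n(h_n)|>\varepsilon]\leq2\exp\big(N_n^{2/5}-\varepsilon N_n^{1/2}\big),
$$
which is summable. Hence $U_{n,N}(h_n)\to\theta$ almost surely, and $|U_{n,N}-U_{n,N}(h_n)|\leq R_n$.
\cqfd

The second lemma is a converse to Chernoff's bound, and it is where $G_n$ comes from. Its proof starts with the first-passage argument behind Hoffmann-J\o rgensen's inequality~\cite{HJ1974}.

\begin{lemma}
\label{LemConverse}
Let $n\geq4$, $0<\kappa\leq1/8$ and $y_1,\ldots,y_k\in[0,1]$. Let $\beta_1,\ldots,\beta_k$ be independent with mean $q$, and assume either that they are Poisson, or that they are Bernoulli and $qn^\kappa\leq1$. If $T:=\sum_i\beta_iy_i$ satisfies $P[T>1]\leq1/n$, then
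$$
q\sum_{i=1}^ky_in^{\kappa y_i}\leq16.
$$
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemConverse}.}
The variable $T$ is the final value of a nondecreasing process with independent increments and jumps at most one. Indeed, one may use partial sums in the Bernoulli case and a compound Poisson process in the Poisson case. When this process first exceeds $u\geq0$, it is at most $u+1$. Given the past, its remaining increment is stochastically smaller than $T$. Hence $P[T>u+2]\leq P[T>u]/n$, so that $P[T>2j]\leq n^{-j}$ and
$$
\E[n^{T/4}]\leq\sum_{j\geq0}n^{(2j+2)/4}n^{-j}\leq2\sqrt n\leq n.
$$
The function $\Lambda(u):=\log\E[e^{uT}]$ is convex and nonnegative on $[0,\infty)$. With $L:=\log n$, we therefore have
$$
\Lambda'(\kappa L)\leq\Lambda'(L/8)\leq\frac{\Lambda(L/4)-\Lambda(L/8)}{L/8}\leq8.
$$
In the Poisson case, $\Lambda'(\kappa L)=\sum_iqy_in^{\kappa y_i}$. In the Bernoulli case, the $i$th term of this sum is divided by $1-q+qn^{\kappa y_i}\leq2$. The result follows.
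\cqfd

The third lemma constructs the families in~(iv). Fix $m\geq\ell$. For $1\leq k\leq\ell$ and $w:\X^k\to[0,\infty)$, define
$$
\sigma_rw(x):=m^{k-r}\E[w(x,X_{r+1},\ldots,X_k)],\qquad x\in\X^r,\quad r=0,\ldots,k.
$$
In particular, $\sigma_kw=w$, and $\sigma_0w$ is a number. The second-moment argument under bounds on these sections is that of Lata\l a and Zinn~\cite[Lemmas~1 and~2]{LZ2000}. We replace their iterated truncation by a maximization.

\begin{lemma}
\label{LemCover}
There exist $\delta_\ell,C_\ell>0$, depending only on $\ell$, such that the following holds for all $m\geq\ell$ and $g:\X^\ell\to[0,\infty)$, with $Z:=\sum_{I\in\I_m}g(X_I)$.
\begin{itemize}
\item[(a)] If $\E[Z\wedge1]<\delta_\ell$, then some family $B$ satisfies
$$
c_m(B)+\sigma_0(g\ind_{\Gamma(B)})\leq C_\ell\,\E[Z\wedge1].
$$
\item[(b)] If $P[Z>\delta_\ell]<\delta_\ell$, then some family $B$ satisfies $c_m(B)\leq C_\ell P[Z>\delta_\ell]$ and $\sigma_r(g\ind_{\Gamma(B)})\leq1$ almost everywhere for $r=0,\ldots,\ell$.
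\end{itemize}
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemCover}.}
Given $f:\X^k\to[0,\infty)$, consider the functions $w$ such that $0\leq w\leq f$ and $\sigma_rw\leq1$ almost everywhere for $r=0,\ldots,k$. They form a nonempty closed bounded convex subset of $L_2$. By weak compactness, one of them maximizes $\sigma_0w$. Call it a \emph{core} of $f$, and put $S_r(w):=\{\sigma_rw\geq1\}$. Here $S_0(w)$ is either empty or reduced to the empty tuple. Markov's inequality gives
\begin{equation}
\label{costS}
m^rP[(X_1,\ldots,X_r)\in S_r(w)]\leq\sigma_0w.
\end{equation}
We claim that
\begin{equation}
\label{saturate}
\textrm{almost every $x$ with $w(x)<f(x)$ has a subtuple in $S_0(w)\cup\ldots\cup S_k(w)$.}
\end{equation}
To see this, let $F_\varepsilon$ be the set of points $x$ such that $w(x)\leq f(x)-\varepsilon$ and $\sigma_rw(x')\leq1-\varepsilon$ for every subtuple $x'$ of $x$, of any length $r\geq0$. Adding $\varepsilon m^{-k}\ind_{F_\varepsilon}$ to $w$ does not change $\sigma_rw$ where it exceeds $1-\varepsilon$, and increases it by at most $\varepsilon$ elsewhere. The constraints are preserved, so $F_\varepsilon$ is null by maximality. Letting $\varepsilon\to0$ proves~(\ref{saturate}).

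Let $Y_w:=\sum_Jw(X_J)$, where $J$ runs over the subsets of $\{1,\ldots,m\}$ with $k$ elements. Since ${m\choose k}\geq(m/k)^k$, we have $\E[Y_w]\geq\ell^{-\ell}\sigma_0w$. Grouping the terms according to their intersection with a given $J$ yields
\begin{equation}
\label{second}
\E[Y_w|X_J]\leq\sum_{J'\subset J}\sigma_{|J'|}w(X_{J'})\leq2^\ell,
\quad\textrm{hence}\quad
\E[Y_w^2]\leq2^\ell\,\E[Y_w].
\end{equation}
From now on, $w$ is a core of $g$, so that $Y_w\leq Z$.

(a) By~(\ref{second}) and the conditional Jensen inequality,
$$
\E[Z\wedge1]\geq\sum_{I\in\I_m}\E\Big[\frac{w(X_I)}{1+Y_w}\Big]\geq\frac{\E[Y_w]}{1+2^\ell}\geq\frac{\sigma_0w}{\ell^\ell(1+2^\ell)}.
$$
For $\delta_\ell$ small enough, this forces $\sigma_0w<1$, that is, $S_0(w)=\emptyset$. Take $B_r:=S_r(w)$. Then $g\ind_{\Gamma(B)}\leq w$ almost everywhere by~(\ref{saturate}), and~(\ref{costS}) gives the result.

(b) Fix $r\in\{0,\ldots,\ell\}$ and a set $J$ of $r$ indices, and let $Y':=\sum_{I\supset J}w(X_I)\leq Z$. On $\{X_J\in S_r(w)\}$, we have
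$$
\E[Y'|X_J]\geq{m-r\choose\ell-r}m^{r-\ell}\geq\ell^{-\ell}.
$$
Also, (\ref{second}) implies that $\E[Y'^2|X_J]\leq2^\ell\E[Y'|X_J]$. Put $c:=\ell^{-\ell}2^{-\ell-2}$ and take $\delta_\ell\leq c$. The Paley--Zygmund inequality gives
\begin{equation}
\label{PZ}
P[Z>\delta_\ell|X_J]\geq c\quad\textrm{almost surely on }\{X_J\in S_r(w)\}.
\end{equation}
The assumption in~(b) thus forces $S_0(w)=\emptyset$.

For $r\geq1$, let $v_r$ be a core of the indicator of $S_r(w)$. By~(\ref{PZ}), the Cauchy--Schwarz inequality and~(\ref{second}),
$$
c\,\E[Y_{v_r}]\leq\E[Y_{v_r}\ind[Z>\delta_\ell]]\leq\big(2^\ell\,\E[Y_{v_r}]P[Z>\delta_\ell]\big)^{1/2}.
$$
Therefore $\sigma_0v_r\leq(2\ell)^\ell c^{-2}P[Z>\delta_\ell]$, which is less than one for $\delta_\ell$ small enough. It follows that almost every $x\in S_r(w)$ has a subtuple in $S_j(v_r)$ for some $j\geq1$. Indeed, this is~(\ref{saturate}) if $v_r(x)<1$, and $x$ itself belongs to $S_r(v_r)$ otherwise.

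Take $B_j:=\bigcup_{r\geq j}S_j(v_r)$. The bound on $c_m(B)$ follows from~(\ref{costS}). Almost every point of $\Gamma(B)$ has no subtuple in any $S_r(w)$. Hence $g\ind_{\Gamma(B)}\leq w$ almost everywhere by~(\ref{saturate}), which gives the bounds on the sections.
\cqfd

With these lemmas in hand, we turn to the theorem.
\medskip

\noindent{\sc Proof of Theorem~\ref{TheorMain}.}
For $f\geq0$, introduce the event
$$
\mathcal{E}(f):=\Big\{\sum_{n\in\D}nN_nU_n(\ind[f>N_n])<\infty\ \textrm{ and }\ \sup_{n\in\D}U_n(G_n(f))<\infty\Big\}
$$
and the auxiliary condition
\begin{itemize}
\item[(v)] $P[\mathcal{E}(\delta H)]>0$ for some $\delta>0$.
\end{itemize}
We say that~(iii) or~(iv) holds \emph{for $f$} if it holds with $f$ in place of $H$. Since~(i) obviously implies~(ii), the five steps below prove the theorem.
\medskip

\emph{Step 1: each of (ii) and (iii) implies (v).}
For $n\in\D$, (\ref{gamma}) gives
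$$
nN_nU_n(\ind[\gamma H>N_n])\leq\gamma^{-2}\sum_{m=n}^{2n-1}N_mU_m(\ind[H>N_m]),
$$
so that (iii) implies (v) with $\delta=\gamma$.

Assume now (ii). Given the data, the $U_{n,N}$'s are independent. By the Borel--Cantelli lemma, there are a constant $K>0$ and an event $\Omega_0$, determined by the data and of positive probability, on which $\sum_nP^*[|U_{n,N}|>K]<\infty$ and $U_n(H)\to\E[H]$. We work on $\Omega_0$.

We first remove the signs. Let $h_\pm$ be the positive and negative parts of $h$, and put $v:=2\E[H]+2$. For large $n$, Markov's inequality gives $P^*[U_{n,N}(h_-)\leq v]\geq1/2$. Given the data, $U_{n,N}(h_+)$ and $U_{n,N}(h_-)$ are nondecreasing functions of disjoint groups of weights. By negative association,
$$
\tfrac12P^*[U_{n,N}(h_+)>K+v]\leq P^*[U_{n,N}(h_+)>K+v,\ U_{n,N}(h_-)\leq v]\leq P^*[U_{n,N}>K].
$$
The same applies to $-h$. With $K_1:=2(K+v)$, we obtain $\sum_nP^*[U_{n,N}(H)>K_1]<\infty$.

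For $n\in\D$, put
$$
\delta_0:=\frac{\gamma}{K_1},\qquad y_I:=\frac{\delta_0H(X_I)}{N_n},\qquad T_n:=\sum_{I\in\I_n}A_I(\gamma p_n)y_I.
$$
Let $n\leq m<2n$, and realize $\alpha_m$ through~(\ref{repr}) with the same processes $A_I$. By~(\ref{gamma}), if $T_n>1$ and $s_m\geq p_m/2$, then $U_{m,N_m}(H)>K_1$. Hence~(\ref{sandwich}) yields
$$
P^*[T_n>1]\leq P^*[U_{m,N_m}(H)>K_1]+e^{-N_m/6}.
$$
Summing over $m$ and then over $n$, we find that $\sum_{n\in\D}nP^*[T_n>1]<\infty$.

Let $Q_n$ be the number of $I\in\I_n$ with $y_I>1$. Then $P^*[T_n>1]\geq1-e^{-\gamma p_nQ_n}$, so that $\gamma p_nQ_n\leq2P^*[T_n>1]$ for large $n$. Consequently,
\begin{equation}
\label{bigterms}
\sum_{n\in\D}nN_nU_n(\ind[\delta_0H>N_n])=\sum_{n\in\D}np_nQ_n<\infty\quad\textrm{on }\Omega_0.
\end{equation}
Take $\kappa:=1/8$ for sampling with replacement, and $\kappa:=\min(1/8,\eta/2)$ otherwise. For large $n\in\D$, Lemma~\ref{LemConverse} applies, with $q=\gamma p_n$, to the terms of $T_n$ with $y_I\leq1$. It gives
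$$
U_n(G_n(\kappa\delta_0H))\leq p_n\sum_{I:\,y_I\leq1}y_In^{\kappa y_I}+np_nQ_n\leq\frac{16}{\gamma}+np_nQ_n.
$$
Together with~(\ref{bigterms}), this proves (v) with $\delta=\kappa\delta_0$.
\medskip

\emph{Step 2: if $P[\mathcal{E}(f)]>0$, then (iv) holds for $f$.}
For $n\in\D$, let $Z_n$ and $Z_n'$ be the sums, over the $I\in\I_n$ contained in $(n/2,n]$, of the values at $X_I$ of
$$
g_n:=n^{1-\ell}N_n\ind[f>N_n]\quad\textrm{and}\quad g_n':=n^{-\ell}G_n(f),
$$
respectively. The pairs $(Z_n,Z_n')$ are independent. On $\mathcal{E}(f)$, both $\sum_nZ_n$ and $\sup_nZ'_n$ are finite. The three-series theorem and the Borel--Cantelli lemma then show that, for some $K>0$,
$$
\sum_{n\in\D}\E[Z_n\wedge1]<\infty\quad\textrm{and}\quad\sum_{n\in\D}P[Z_n'>K\delta_\ell]<\infty.
$$
For large $n$, apply Lemma~\ref{LemCover}(a) to $g_n$ and Lemma~\ref{LemCover}(b) to $g_n'/K$, both with $m=n/2$. Let $B^n$ be the componentwise union of the two families. Since $c_n\leq2^\ell c_{n/2}$, the series in~(iv) converges. Moreover,
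$$
\E[G_n(f)\ind_{\Gamma_n}|X_1,\ldots,X_r]\leq2^\ell Kn^r.
$$
For the finitely many remaining $n$, empty sets will do, because $G_n$ is bounded.
\medskip

\emph{Step 3: if (iv) holds for $f$, then it holds for $cf$, for every $c>0$.}
By~(\ref{growth}), there is a power of two $\lambda$ such that $N_{\lambda n}\geq cN_n$ for all $n$. Then $ct>N_{\lambda n}$ implies $t>N_n$, and
$$
G_{\lambda n}(ct)\leq G_{\lambda n}(tN_{\lambda n}/N_n)\leq\lambda(N_{\lambda n}/N_n)G_n(t)\leq CG_n(t).
$$
It is thus enough to use, at index $\lambda n$, the family that was used for $f$ at index $n$. The finitely many remaining indices are treated as in Step~2.
\medskip

\emph{Step 4: if (iv) holds for an integrable $f$, then (iii) holds for $\gamma f/4$.}
By the Borel--Cantelli lemma, almost surely $X_I\in\Gamma_n$ for all $I\in\I_n$ and all large $n\in\D$. The series in~(iv) therefore gives
\begin{equation}
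\label{seriesf}
\sum_{n\in\D}nN_nU_n(\ind[f>N_n])<\infty\quad\textrm{almost surely.}
\end{equation}
Let $n\in\D$ and $n/2<m\leq n$. By~(\ref{gamma}), we have $\gamma N_n\leq N_m\leq N_n/\gamma$, and $U_m(g)\leq U_n(g)/\gamma$ for any $g\geq0$. The first half of~(iii) thus follows from~(\ref{seriesf}).

For the second half, we use the inequality
\begin{equation}
\label{split}
G_m(\gamma t/4)\leq2t+\gamma^{-1}nN_n\ind[t>N_n]+\sqrt{d_nG_n(t)}\,\ind[t>d_n].
\end{equation}
It is clear for $t>N_n$. For $t\leq N_n$, the lefthand side is at most $te^{t/(4d_n)}$. This quantity is at most $2t$ if $t\leq d_n$, and its square equals $G_n(t)\,te^{-t/(2d_n)}\leq d_nG_n(t)$. This proves~(\ref{split}).

In view of Hoeffding's strong law and~(\ref{seriesf}), it remains to bound
$$
W_n:=U_n\big(\sqrt{d_nG_n(f)}\,\ind[f>d_n]\ind_{\Gamma_n}\big),\qquad n\in\D.
$$
The Cauchy--Schwarz inequality gives $W_n^2\leq d_nU_n(\ind[f>d_n])\,U_n(G_n(f)\ind_{\Gamma_n})$. For each $I\in\I_n$, grouping terms as in~(\ref{second}) and using~(iv), we have
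$$
\E[U_n(G_n(f)\ind_{\Gamma_n})|X_I]\leq\frac1{M_n}\sum_{J\subset I}n^{\ell-|J|}\,Cn^{|J|}\leq(2\ell)^\ell C.
$$
Hence $\E[W_n^2]\leq Cd_nP[f>d_n]$. By~(\ref{geom}), $\sum_{n\in\D}\E[W_n^2]\leq C\E[f]<\infty$, so that $W_n\to0$ almost surely.
\medskip

\emph{Step 5: if (iii) holds for $cH$, for every $c>0$, then (i) holds.}
Fix $\varepsilon>0$ and take $c:=8/\varepsilon$. Given the data, the expected number of terms with $H(X_I)>N_n/c$ in the $n$th design is $N_nU_n(\ind[cH>N_n])$, which is summable. Almost surely, we thus have $R_n=U_{n,N}(f_n)$ for large $n$, where
$$
f_n:=H\ind[N_n^{1/5}<H\leq N_n/c].
$$
Put $u:=(c/2)\log n$. By~(\ref{laplace}) and $e^z-1\leq ze^z$, then by the Cauchy--Schwarz inequality,
$$
\frac1u\log\E^*\big[e^{uU_{n,N}(f_n)}\big]
\leq U_n\big(f_n\,n^{cf_n/(2N_n)}\big)
\leq\Big(\frac1c\,U_n(f_n)\,U_n(G_n(cH))\Big)^{1/2}.
$$
The righthand side tends to zero almost surely, by~(\ref{tail}) and~(iii). For large $n$, Markov's inequality therefore yields
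$$
P^*[U_{n,N}(f_n)>\varepsilon]\leq e^{-u\varepsilon/2}=n^{-2}.
$$
Hence $\limsup_nR_n\leq\varepsilon$ almost surely. As $\varepsilon$ is arbitrary, (i) follows from Lemma~\ref{LemSmall}.
\cqfd

Theorem~\ref{TheorMain} contains a dichotomy: either $U_{n,N}$ is strongly consistent, or it is almost surely unbounded. It also shows that the three schemes have the same strongly consistent kernels when $N_n=O(n^{\ell-\eta})$. That restriction was used only to apply Lemma~\ref{LemConverse}. Thus, for any scheme and any budget satisfying~(\ref{growth}), (v) implies~(i), and~(ii) implies~(\ref{bigterms}). Both facts are used below.

\section{Sharp moment conditions}
\label{secMoments}

We now look for the weakest assumption on the distribution of $H$ that guarantees strong consistency. Say that $h$ has \emph{pairwise independent values} if $h(X_I)$ and $h(X_J)$ are independent whenever $I\neq J$. This always holds for $\ell=1$. For any $\ell$, it holds when $X_1$ is uniform over $[0,1)$ and
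\begin{equation}
\label{modone}
h(x_1,\ldots,x_\ell)=\varphi(x_1+\ldots+x_\ell\bmod1),
\end{equation}
as is seen by conditioning on all observations but one whose index is in $I\setminus J$. Taking for $\varphi$ a quantile function, one can give this kernel any prescribed distribution.

Let $N_n\asymp n^a(\log n)^b$, where either $0<a<\ell$, or $a=\ell$ and $b<1$. When $a=\ell$, the values $b>0$ are possible only with replacement. Put $\nu(t):=t^{1/a}(\log t)^{-b/a}$, which is the order of the sample size at which the budget reaches $t$. For $t\geq t_0$, define
$$
\Phi(t):=\left\{
\begin{array}{ll}
t(\log t)^{1-b}/\log\log t&\textrm{for sampling with replacement and }a=\ell,\\[1mm]
\min\{t\nu(t),\nu(t)^\ell\}&\textrm{in all other cases.}
\end{array}\right.
$$
Here $t_0$ is so large that $\Phi$ is positive and increasing on $[t_0,\infty)$, and we set $\Phi:=0$ on $[0,t_0)$.

\begin{theorem}
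\label{TheorMoments}
Assume~(\ref{first}), let the designs be mutually independent, and let $N_n$ and $\Phi$ be as above.
\begin{itemize}
\item[(a)] If $\E[\Phi(H)]<\infty$, then $U_{n,N}\to\theta$ almost surely.
\item[(b)] If $\E[\Phi(H)]=\infty$ and $h$ has pairwise independent values, then $\limsup_n|U_{n,N}|=\infty$ almost surely.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{TheorL1}
Assume~(\ref{growth}), and let the designs be mutually independent. Then $U_{n,N}\to\theta$ almost surely for every distribution of $X_1$ and every integrable kernel if and only if
\begin{itemize}
\item $\liminf_nN_n/n^\ell>0$, for sampling without replacement and Bernoulli sampling;
\item $\liminf_nN_n/(n^\ell\log n)>0$, for sampling with replacement.
\end{itemize}
\end{theorem}

Both proofs use the next lemma, in which $\psi_n:=\min(nN_n,n^\ell)$.

\begin{lemma}
\label{LemCount}
Let $t_n\in(0,\infty]$ for $n\in\D$. If $\sum_{n\in\D}\psi_nP[H>t_n]$ converges, then
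\begin{equation}
\label{count}
\sum_{n\in\D}nN_nU_n(\ind[H>t_n])
\end{equation}
converges almost surely. If the former series diverges and $h$ has pairwise independent values, then~(\ref{count}) diverges almost surely.
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemCount}.}
Let $Q_n$ be the number of $I\in\I_n$ with $H(X_I)>t_n$, so that~(\ref{count}) equals $\sum_{n\in\D}np_nQ_n$. Note that $\min(1,np_n)M_n\asymp\psi_n$. In the convergent case, $\sum_{n\in\D}\min(1,np_n)Q_n$ has a finite mean, hence is almost surely finite. Since $Q_n$ is an integer, it then vanishes for all large $n$ with $np_n\geq1$. Thus~(\ref{count}) converges.

In the divergent case, (\ref{count}) is at least
$$
\sum_{n\in\D}\ \sum_{I\in\I_n:\,I\subset(n/2,n]}\min(1,np_n)\ind[H(X_I)>t_n].
$$
The terms of this sum are pairwise independent, lie in $[0,1]$, and have nonsummable means. The variance of each partial sum is at most its mean, so Chebyshev's inequality shows that the sum is almost surely infinite.
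\cqfd

\noindent{\sc Proof of Theorem~\ref{TheorMoments}.}
Call \emph{exceptional} the case of sampling with replacement and $a=\ell$. Put $\tau_n:=d_n\log\log n$ in this case, and $\tau_n:=N_n$ otherwise. For every $c>0$, we have $\Phi(c\tau_n)\asymp\psi_n$. Moreover, $\sum_{n\in\D:\,n\leq m}\psi_n\asymp\psi_m\asymp\psi_{2m}$ for $m\in\D$. It follows that $\sum_{n\in\D}\psi_n\ind[t>c\tau_n]\asymp\Phi(t)$ as $t\to\infty$. Thus, for every $c>0$,
\begin{equation}
\label{equiv}
\E[\Phi(H)]<\infty\quad\Longleftrightarrow\quad\sum_{n\in\D}\psi_nP[H>c\tau_n]<\infty.
\end{equation}

(a) By~(\ref{equiv}) and Lemma~\ref{LemCount}, the series~(\ref{count}) with $t_n=\tau_n$ converges almost surely. We distinguish three cases.

If $a<\ell$, then $\E[H^{1+\varepsilon}]<\infty$ for some $\varepsilon>0$. With $\kappa:=\min(1,a\varepsilon/2)$, we have $n^\kappa\leq d_n^\varepsilon$ for large $n$. Considering separately $t\leq d_n$, $d_n<t\leq N_n$ and $t>N_n$, we obtain
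$$
G_n(\kappa t)\leq et+t^{1+\varepsilon}+nN_n\ind[t>N_n].
$$
By Hoeffding's strong law, $\mathcal{E}(\kappa H)$ has probability one. So~(v) holds, and~(i) follows.

In the exceptional case, $np_n\to\infty$. The convergence of~(\ref{count}) then implies that $\max_{I\in\I_n}H(X_I)\leq\tau_n\leq N_n$ for all large $n\in\D$. Let $\kappa:=\min(1,(1-b)/2)$. For large $n$ and $t\leq\tau_n$,
$$
G_n(\kappa t)\leq et+t(\log n)^\kappa\ind[t>d_n]\leq et+C\Phi(t).
$$
Again, $\mathcal{E}(\kappa H)$ has probability one.

In the remaining case, $a=\ell$, $b\leq0$ and $\alpha_n(I)\leq1$. Here $1/p_n\asymp(\log n)^{-b}$, and $\Phi(t)=t(\log t)^{-b}$ for large $t$. Hence, for large $n$,
\begin{equation}
\label{dense}
R_n\leq p_n^{-1}U_n(H\ind[H>N_n^{1/5}])\leq CU_n(\Phi(H)\ind[H>N_n^{1/5}]).
\end{equation}
The result follows from~(\ref{tail}) and Lemma~\ref{LemSmall}.

(b) By~(\ref{equiv}) and Lemma~\ref{LemCount}, the series~(\ref{count}) with $t_n=c\tau_n$ diverges almost surely, for every $c>0$. Outside the exceptional case, this is incompatible with~(\ref{bigterms}), so~(ii) fails. In the exceptional case, take $c=1-b$. For infinitely many $n\in\D$, some $I\in\I_n$ has $H(X_I)>c\tau_n$, and then
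$$
U_n(G_n(H))\geq G_n(c\tau_n)/M_n\asymp(\log n)^{b-1+c}\log\log n=\log\log n.
$$
Thus~(iii) fails, and so does~(ii) by Theorem~\ref{TheorMain}.
\cqfd

\noindent{\sc Proof of Theorem~\ref{TheorL1}.}
For sampling without replacement and Bernoulli sampling, sufficiency follows from the first inequality in~(\ref{dense}), together with~(\ref{tail}) and Lemma~\ref{LemSmall}. For sampling with replacement, the condition reads $n^\ell=O(d_n)$. Then $\sum_{n\in\D}n^\ell P[H>d_n]<\infty$ by~(\ref{geom}). Almost surely, $\max_{I\in\I_n}H(X_I)\leq d_n$ for all large $n\in\D$. Since $G_n(t)\leq et$ for $t\leq d_n$, condition~(v) holds.

For necessity, note that by~(\ref{gamma}) each lower limit in the statement vanishes if and only if it vanishes along $\D$. We use kernels of the form~(\ref{modone}) with discrete distributions, the unassigned mass being placed at zero.

Suppose first that $\liminf_nN_n/n^\ell=0$, the scheme being arbitrary. Choose $n_1<n_2<\ldots$ in $\D$ with $kN_{n_k}/\psi_{n_k}\leq2^{-k}$, and put mass $1/\psi_{n_k}$ at $kN_{n_k}$. The kernel is integrable, and $\sum_{n\in\D}\psi_nP[H>cN_n]=\infty$ for every $c>0$. By Lemma~\ref{LemCount} and~(\ref{bigterms}), condition~(ii) fails.

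It remains to consider sampling with replacement when $\liminf_nN_n/n^\ell>0$ and $\rho_n:=d_n/n^\ell$ has lower limit zero. Choose an infinite set $\D'\subset\D$ along which $\rho_n<1/e$ and $\sum_{n\in\D'}\rho_n\log(1/\rho_n)<\infty$. For $n\in\D'$, let $t_n:=d_n\log(1/\rho_n)$ and put mass $n^{-\ell}$ at $2t_n$. The kernel is integrable. Also, $t_n\leq N_n$ eventually, because $1/\rho_n=O(\log n)$. Apply Lemma~\ref{LemCount} with $t_n=\infty$ outside $\D'$. Almost surely, for infinitely many $n\in\D'$, some $I\in\I_n$ has $H(X_I)>t_n$. For these $n$,
$$
U_n(G_n(H))\geq G_n(t_n)/n^\ell=\log(1/\rho_n)\to\infty,
$$
so that~(iii) fails.
\cqfd

For $N_n\asymp n^a$ with $0<a<\ell$, Theorem~\ref{TheorMoments} says that the optimal assumption is $\E[H^p]<\infty$, with
$$
p=\min\Big(1+\frac1a,\frac\ell a\Big).
$$
The first exponent is the one that the Baum--Katz theorem~\cite{BK1965} associates with independent means of $N_n$ independent terms. The second takes over at $a=\ell-1$, where the designs at sample sizes between $n$ and $2n$ begin to exhaust the available terms.

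For $N_n\asymp n^\ell$, the schemes separate. Without replacement, a first-order moment suffices, whereas with replacement the optimal function is $\Phi(t)=t\log t/\log\log t$. This shows that the extra budget restriction in Theorem~\ref{TheorMain} cannot simply be dropped. Taking $\ell=1$, $h(x)=x$ and $N_n=n$, it also shows that Efron's bootstrap mean of integrable observations obeys the strong law if and only if
\begin{equation}
\label{efron}
\E\bigg[\frac{|X_1|\log|X_1|}{\log\log|X_1|}\,\ind[|X_1|>e^e]\bigg]<\infty.
\end{equation}

\section{Extension to coordinated designs}
\label{secCoord}

The failures above are caused by redrawing the design, and they can be avoided without changing the distribution of any single $U_{n,N}$. Call the designs \emph{coordinated} if they are given by~(\ref{repr}) with the same processes $A_I$ for all $n$. For sampling without replacement, each $I$ receives a uniform label once and for all, and the $n$th design keeps the $N_n$ elements of $\I_n$ with the smallest labels. This is the permanent random number technique of survey sampling; see~\cite{Ohlsson1995}.

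\begin{theorem}
\label{TheorCoord}
Assume~(\ref{first})--(\ref{growth}). For coordinated designs from any of the three schemes, $U_{n,N}\to\theta$ almost surely.
\end{theorem}

\noindent{\sc Proof of Theorem~\ref{TheorCoord}.}
We use truncation along a geometric subsequence, as in~\cite{Etemadi1981}. By~(\ref{sandwich}), almost surely $s_m\leq2p_m$ for all large $m$. For large $n\in\D$, (\ref{gamma}) then gives
$$
\max_{n/2<m\leq n}R_m\leq\frac1{\gamma N_n}\sum_{I\in\I_n}A_I(p_n/\gamma)H(X_I)\ind[H(X_I)>(\gamma N_n)^{1/5}].
$$
The variables $A_I(p_n/\gamma)$, $I\in\I_n$, are independent, with mean and variance at most $p_n/\gamma$. The probability that the sum contains a nonzero term with $H(X_I)>N_n$ is at most $\gamma^{-1}N_nP[H>N_n]$. This is summable over $\D$ by~(\ref{geom}), so we may discard these terms. Denote by $V_n$ what remains of the righthand side. By~(\ref{tail}),
$$
\E^*[V_n]\leq\gamma^{-2}U_n(H\ind[H>(\gamma N_n)^{1/5}])\to0\quad\textrm{almost surely.}
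$$
By~(\ref{geom}) again,
$$
\sum_{n\in\D}\E[(V_n-\E^*[V_n])^2]\leq\gamma^{-3}\sum_{n\in\D}\frac{\E[H^2\ind[H\leq N_n]]}{N_n}\leq C\E[H]<\infty.
$$
Hence $V_n\to0$ almost surely, and Lemma~\ref{LemSmall} applies.
\cqfd

\section{An illustration}
\label{secGini}

For a specific kernel, Theorem~\ref{TheorMain} may require much less than the worst-case assumption of Theorem~\ref{TheorMoments}. We show this for Gini's mean difference, the example used in the simulations of~\cite{DP}.

\begin{theorem}
\label{TheorGini}
Let $\X=\mathbb{R}$, $h(x_1,x_2)=|x_1-x_2|$ and $\E[|X_1|]<\infty$. Let $N_n\asymp n^a$ with $0<a<2$, and consider mutually independent designs from any of the three schemes.
\begin{itemize}
\item For $a<1$, $U_{n,N}$ is strongly consistent if and only if $\E[|X_1|^{1/a}]<\infty$.
\item For $a=1$, it is strongly consistent if and only if~(\ref{efron}) holds.
\item For $a>1$, it is always strongly consistent.
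\end{itemize}
When it is not strongly consistent, $\limsup_nU_{n,N}=\infty$ almost surely.
\end{theorem}

\noindent{\sc Proof of Theorem~\ref{TheorGini}.}
Choose $K$ with $P[|X_1|\leq K]>3/4$. Almost surely, for all large $n$, at least $n/2+1$ of the first $n$ observations lie in $[-K,K]$. For such $n$ and every nondecreasing $\phi\geq0$,
$$
U_n(\phi(H))\geq\frac1{2n}\sum_{i=1}^n\phi((|X_i|-K)_+)
\quad\textrm{and}\quad
U_n(\phi(H/2))\leq\frac2n\sum_{i=1}^n\phi(|X_i|).
$$
Apply this with $\phi=G_n$ and with $\phi=\ind[\,\cdot>N_n]$, neither of which depends on $\ell$. Condition~(iii) for $H$ then implies~(iii) for the kernel $(|x|-K)_+$ of order one. Likewise, (iii) for the kernel $|x|$ implies~(iii) for $H/2$, hence the strong consistency of $U_{n,N}$.

For kernels of order one, (iii) is equivalent to strong consistency under sampling with replacement, by Theorem~\ref{TheorMain}. By Theorems~\ref{TheorMoments} and~\ref{TheorL1} with $\ell=1$, this amounts, for both $|x|$ and $(|x|-K)_+$, to the conditions in the statement. The last claim is the equivalence of~(i) and~(ii).
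\cqfd

When $a=1$ and $X_1$ is integrable but violates~(\ref{efron}), we have $\max_{i,j\leq n}|X_i-X_j|=o(N_n)$ almost surely. Every single term is then negligible, and yet the statistic is unbounded. The second half of condition~(iii) is therefore not redundant.

Finally, the simulations in~\cite{DP} combine $N_n\in\{n^{3/2},n,n^{2/3}\}$ with Student distributions having $1.5$, $1.8$, $2.1$ and $4.1$ degrees of freedom. By Theorem~\ref{TheorGini}, eleven of these twelve combinations are strongly consistent. The exception is $N_n=n^{2/3}$ with $1.5$ degrees of freedom, for which $\E[|X_1|^{3/2}]=\infty$. There the $L_1$ error tends to zero, as~\cite{DP} proves and observes, but the statistic is almost surely unbounded if its design is redrawn at each sample size. With coordinated designs, it converges almost surely, by Theorem~\ref{TheorCoord}.

\begin{thebibliography}{99}

\bibitem{AMC1996}
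E.~Arenal-Guti\'errez, C.~Matr\'an and J.~A. Cuesta-Albertos. On the unconditional strong law of large numbers for the bootstrap mean. \emph{Statist. Probab. Lett.}, 27:49--60, 1996.

\bibitem{Athreya1983}
K.~B. Athreya. Strong law for the bootstrap. \emph{Statist. Probab. Lett.}, 1:147--150, 1983.

\bibitem{BK1965}
L.~E. Baum and M.~Katz. Convergence rates in the law of large numbers. \emph{Trans. Amer. Math. Soc.}, 120:108--123, 1965.

\bibitem{Blom1976}
G.~Blom. Some properties of incomplete U-statistics. \emph{Biometrika}, 63:573--580, 1976.

\bibitem{CZS2019}
P.~Chen, T.~Zhang and S.~H. Sung. Strong laws for randomly weighted sums of random variables and applications in the bootstrap and random design regression. \emph{Statist. Sinica}, 29:1739--1749, 2019.

\bibitem{CR2003}
S.~Cs\"org\H{o} and A.~Rosalsky. A survey of limit laws for bootstrapped sums. \emph{Int. J. Math. Math. Sci.}, 2003(45):2835--2861, 2003.

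\bibitem{CW2000}
S.~Cs\"org\H{o} and W.~B. Wu. Random graphs and the strong convergence of bootstrap means. \emph{Combin. Probab. Comput.}, 9:315--347, 2000.

\bibitem{DP}
A.~D\"urre and D.~Paindaveine. On the consistency of incomplete U-statistics under infinite second-order moments. arXiv:2112.14666, 2021.

\bibitem{Etemadi1981}
N.~Etemadi. An elementary proof of the strong law of large numbers. \emph{Z. Wahrsch. Verw. Gebiete}, 55:119--122, 1981.

\bibitem{Giraudo2024}
D.~Giraudo. Deviation and moment inequalities for Banach-valued U-statistics. arXiv:2405.01902, 2024.

\bibitem{Hoeff1948}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Hoeff1961}
W.~Hoeffding. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

\bibitem{Hoeff1963}
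W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HJ1974}
J.~Hoffmann-J\o rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52:159--186, 1974.

\bibitem{Jan1984}
S.~Janson. The asymptotic distributions of incomplete U-statistics. \emph{Z. Wahrsch. Verw. Gebiete}, 66:495--505, 1984.

\bibitem{JP1983}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

\bibitem{Ke2026}
Z.~T. Ke. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.

\bibitem{LZ2000}
R.~Lata\l a and J.~Zinn. Necessary and sufficient conditions for the strong law of large numbers for U-statistics. \emph{Ann. Probab.}, 28:1908--1924, 2000.

\bibitem{Maurer2022}
A.~Maurer. Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136, 2022.

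\bibitem{Nasari2012}
M.~M. Nasari. Strong law of large numbers for weighted U-statistics: application to incomplete U-statistics. \emph{Statist. Probab. Lett.}, 82:1208--1217, 2012.

\bibitem{Ohlsson1995}
E.~Ohlsson. Coordination of samples using permanent random numbers. In \emph{Business Survey Methods}, pages 153--169. Wiley, New York, 1995.

\bibitem{Zhang1999}
C.-H. Zhang. Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized U-statistics. \emph{Ann. Probab.}, 27:432--453, 1999.

\end{thebibliography}

\end{document}
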